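# Sharp Parameter Selection in Modified Histogram Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modified histogram depends on a reference density and on a partition. Berlinet, Biau and Rouvière selected both from the data and proved an $L_1$ oracle inequality. Its remainder grows like the square root of the number of cells, and its full-sample version has a leading constant larger than 3 and requires a lower bound on all cell probabilities. We give a selection rule whose expected error is, for every density, at most 3 times that of the best full-sample modified histogram plus a smaller remainder. For the usual reference families this remainder is $\mathrm O(\sqrt{\log n/n})$, even when up to $n$ cells are allowed. In general, neither the constant nor the order of the remainder can be improved. A variant also has asymptotic constant 1 for Gaussian references and smooth compactly supported densities on the line.

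*Index Terms* **— Modified histogram estimate, oracle inequality, cross-validation, partition, Vapnik-Chervonenkis dimension.**

***AMS Classification*: 62G05, 62G07.**

## 1 Introduction

Empty cells make the information divergence of an ordinary histogram infinite. The *modified histograms* of Barron [2] and Barron, Györfi and van der Meulen [3] avoid this by shrinking towards a known density. Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^d$ with unknown density $f$ and distribution $\mu$. The ingredients are

- a *reference density* $g$;
- a partition $P=\{A_1,\dots,A_\ell\}$ of $\mathbb R^d$, $\ell\ge2$, with $\int_{A_j}g=1/\ell$ for all $j$.

If $\theta=(g,P)$ and $N_\theta(x)$ is the number of observations in the cell containing $x$, the estimate and its risk are

$$f_{n,\theta}(x)=\frac{\ell g(x)}{n+\ell}\big(1+N_\theta(x)\big),\qquad R_n(\theta)=\mathbf E\int|f_{n,\theta}-f|. \tag{1}$$

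Let $\Theta$ be a set of such pairs, with $g$ in a class $\mathcal G$, $P$ in a class $\mathcal P$ and $\ell\le r$. We wish to choose $\theta$ from the data so as to approach $R_n^*=\inf_{\theta\in\Theta}R_n(\theta)$.

Berlinet, Biau and Rouvière [1] did so with the combinatorial method of Devroye and Lugosi [4], which originates with Yatracos [5] (see Rouvière [6] for iterated modified histograms). They hold out $m$ observations, and their Theorem 2.1 bounds the risk of the selected estimate by

$$3R^*_{n-m}+8\sqrt{\frac{\log2+\log\mathbf S_{\mathcal D}(m)+4r\log\mathbf S_{\mathcal P}(m(n-m))}{m}}+\frac3n. \tag{2}$$

Here $\mathbf S_{\mathcal D}$ and $\mathbf S_{\mathcal P}$ are shatter coefficients, recalled in Section 2. Their Theorem 2.2 assumes that $m\le n/2$ and that every cell of every candidate has probability at least $\alpha>0$. It replaces the first term of (2) by

$$3\left(1+\frac{2m}{n-m}+8\sqrt{\frac mn}+\frac{\sqrt8\,mr}{(n-m)\sqrt n\,\alpha(1-\alpha)}\right)R_n^*. \tag{3}$$

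These results have three limitations. First, the remainder exceeds $\sqrt{r/n}$, which bounds the stochastic error of every candidate. For smooth univariate densities and $r=n^{1/3}$ it is therefore of larger order than $R_n^*$. Second, the constant in (3) approaches 3 only if $m/n\to0$, which enlarges the remainder further. Third, the condition on the cells fails for every $f$ when $\mathcal G$ is the class of all Gaussian densities, as one sees by sending the mean to infinity.

We obtain the constant 3 exactly, with $m$ proportional to $n$ and with no condition on $f$. We also replace the term containing $r$ by a smaller one. For Gaussian references in $\mathbb R^d$ and $r=n$, for instance, the selected modified histogram satisfies

$$\mathbf E\int|f_{n,\hat\theta}-f|\le3R_n^*+Cd\sqrt{\frac{\log n}{n}}$$

for all $f$, where $C$ is a universal constant.

For ordinary histograms on regular grids, Devroye and Lugosi [7] obtained a remainder of this order in $n$, with a leading constant inflated by data splitting. For selection among finitely many *fixed* densities, the constant 3 is optimal (Bousquet, Kane and Moran [8], Aamand et al. [9]). In that setting the constant 2 is attainable if the output need not be a candidate [8], [10], and this was recently achieved at the optimal rate [11], [12]. Those procedures do not select a parameter, and their guarantees concern candidates that are independent of the validation data. Here the output is a modified histogram, and the benchmark uses all $n$ observations.

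Several of our tools are borrowed. We measure partitions by the growth function of Lugosi and Nobel [13]. We average a test-based criterion over folds and use convexity, as Birgé, Magalhães and Massart [14] do for the Hellinger loss. Each candidate is scored only on its own comparisons, as in Mahalanabis and Štefankovič [15]. The new step is to soften these comparisons at the scale of the local noise, and to show that the gain pays for the held-out data, cell by cell. Clipped statistics have long been used, for another purpose, in robust testing (Huber [16]).

Section 2 describes the rule and states the main results. Section 3 treats examples and Section 4 gives lower bounds. The proofs are in Section 5.

## 2 Automatic parameter selection

### 2.1 A softened combinatorial method

Fix $1\le m<n$ and put $k=n-m$ and $\rho=n/k$. For $i=1,\dots,n$, with indices taken modulo $n$, split the data into

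- the validation set $X_{i+1},\dots,X_{i+m}$, with empirical measure $\mu^i$;
- the training set formed by the other $k$ observations.

Let $Z^i_\theta(x)$ be the number of training observations in the cell of $P$ containing $x$. Define

$$f^i_\theta(x)=\frac{\ell g(x)}{n+\ell}\big(1+\rho Z^i_\theta(x)\big),\qquad \tau^i_\theta(x)=\frac{\ell g(x)}{n+\ell}\cdot\frac{\rho\sqrt{Z^i_\theta(x)}}6 .$$

The density $f^i_\theta$ gives $g$ the same weight as the full-sample estimate does. Since each observation belongs to $k$ training sets,

$$f_{n,\theta}=\frac1n\sum_{i=1}^nf^i_\theta. \tag{4}$$

Write $\operatorname{sgn}y=1$ if $y>0$ and $\operatorname{sgn}y=-1$ otherwise. We compare $\theta$ with $\theta'$ through

$$w^i_{\theta,\theta'}=\frac12\int_{-1}^1\operatorname{sgn}\big(f^i_\theta-f^i_{\theta'}-s\,\tau^i_{\theta'}\big)\,\mathrm ds. \tag{5}$$

Where $\tau^i_{\theta'}>0$, this is the ratio $(f^i_\theta-f^i_{\theta'})/\tau^i_{\theta'}$ clipped to $[-1,1]$. Set

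$$\Delta_\theta=\frac1n\sum_{i=1}^n\ \sup_{\theta'\in\Theta}\left\{\int w^i_{\theta,\theta'}f^i_\theta-\int w^i_{\theta,\theta'}\,\mathrm d\mu^i\right\}, \tag{6}$$

and select any $\hat\theta$ with $\Delta_{\hat\theta}<\inf_\theta\Delta_\theta+1/n$. The final estimate is $f_{n,\hat\theta}$. As in [1] and [4], the suprema and the selected parameter are assumed measurable. This raises no difficulty when $\Theta$ is countable.

### 2.2 Selecting a modified histogram

The shatter coefficient $\mathbf S_{\mathcal A}(j)$ of a class of sets $\mathcal A$ is the largest number of traces that $\mathcal A$ leaves on $j$ points. As in [1], $\mathbf S_{\mathcal P}$ refers to the class of all cells, and

$$\mathcal D=\Big\{\{(x,z)\in\mathbb R^d\times(0,\infty):\ a z g(x)-g'(x)>0\}:\ a>0,\ g,g'\in\mathcal G\Big\}.$$

Given points $x_1,\dots,x_n$, a partition of $\mathbb R^d$ induces a partition of $\{1,\dots,n\}$. Let $\Pi(n)$ be the maximum, over $x_1,\dots,x_n$, of the number of distinct partitions induced as $\theta$ ranges over $\Theta$. Each of them is determined by the traces of at most $r$ cells, so

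$$\log\Pi(n)\le r\log\mathbf S_{\mathcal P}(n). \tag{7}$$

When the cells move together with $g$, the left side is far smaller than the right side. We first sharpen the combinatorial part of Theorem 2.1 of [1].

**Proposition 2.1** *Fix $i$, the $i$th training set and $s\in[-1,1]$. The class $\mathcal A$ of the sets $\{f^i_\theta>f^i_{\theta'}+s\tau^i_{\theta'}\}$, $\theta,\theta'\in\Theta$, satisfies*

$$\mathbf S_{\mathcal A}(m)\le\mathbf S_{\mathcal D}(m)\,\Pi(n)^2 .$$

*The same bound holds for the class of the sets $\{f_{n-m,\theta}>f_{n-m,\theta'}\}$ used in* [1].

Our main result is the following.

**Theorem 2.1** *Let $r\le n$ and $1\le m\le n/100$. For every density $f$,*

$$\mathbf E\int|f_{n,\hat\theta}-f|\le3\inf_{\theta\in\Theta}\mathbf E\int|f_{n,\theta}-f|+6\sqrt{\frac{\log\mathbf S_{\mathcal D}(m)+2\log\Pi(n)}m}. \tag{8}$$

By (7), for $m\ge2$ this remainder is smaller than that of (2), whatever the model. The restriction $r\le n$ loses nothing in the comparison, since the bound (2) exceeds 2 when $r\ge m$. The numerical constant 100 has not been optimized.

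**Corollary 2.1** *Suppose that $r\le n$ and that $\mathbf S_{\mathcal D}(n)$ and $\Pi(n)$ are bounded by polynomials in $n$. With $m=\lfloor n/100\rfloor$, uniformly in $f$,*

$$\mathbf E\int|f_{n,\hat\theta}-f|\le3R_n^*+\mathrm O\left(\sqrt{\frac{\log n}n}\right).$$

For comparison, Corollary 2.2 of [1] needs the condition on the cells and $r=n^a$ with $a\le1/2$. It has the constant $3+\mathrm O(1/\sqrt{\log n})$ and the remainder $\mathrm O(n^{-(1-a)/2}\log n)$.

**Remark 2.1** If every $\tau^i_\theta$ is replaced by 0, the proof gives, for all $f$, all $r$ and all $m<n$, the bound

$$3\Big(1+\frac{2m}{n-m}\Big)R_n^*+4\sqrt2\,\sqrt{\frac{\log\mathbf S_{\mathcal D}(m)+2\log\Pi(n)}m}+\frac1n .$$

Thus (3) is also improved for $m>n/100$. The softening is what removes the remaining factor $1+2m/(n-m)$.

The rule can also exploit an auxiliary estimate, in the spirit of Devroye's double kernel method [17]. Let $h_k$ be any nonnegative density estimate based on $k$ observations, and let $h^i$ be its value on the $i$th training set. Add the function $\operatorname{sgn}(f^i_\theta-h^i)$ to those in the supremum in (6), and call the selected parameter $\check\theta$.

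**Theorem 2.2** *Let $r\le n$ and $1\le m\le n/100$. For every density $f$,*

$$\begin{aligned}\mathbf E\int|f_{n,\check\theta}-f|\le{}&\min\left\{3R_n^*,\ \Big(1+\frac{2m}{n-m}\Big)R_n^*+2\,\mathbf E\int|h_{k}-f|\right\}\\&+6\sqrt{\frac{3\log\mathbf S_{\mathcal D}(m)+2\log\Pi(n)}m}.\end{aligned}$$

## 3 Examples

Throughout this section $r\le n$, and $r=n$ is allowed. We use two classical facts. A class of Vapnik-Chervonenkis dimension $V$ has $j$th shatter coefficient at most $(j+1)^V$ ([4], Chapter 4). If $\varphi_0$ is a fixed function and $\varphi$ ranges over a vector space of dimension $q$, the sets $\{\varphi\ge\varphi_0\}$ form a class of dimension at most $q$ (Wenocur and Dudley [18]).

### 3.1 Univariate modified histograms

Let $G$ be the distribution function of $g$, and cut the line at the quantiles $G^{-1}(j/\ell)$, $1\le j<\ell$. We attach each cut point to the cell on its right, which does not affect $R_n(\theta)$.

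Let $V$ be the Vapnik-Chervonenkis dimension of the sets $\{(x,u):G(x)\ge u\}$, $g\in\mathcal G$. For fixed $\ell$, the partition induced on $x_1,\dots,x_n$ is determined by the trace of such a set on the $n(\ell-1)$ points $(x_t,j/\ell)$. Hence

$$\Pi(n)\le r\big(n(r-1)+1\big)^V\le n^{2V+1}. \tag{9}$$

**Exponential families.** If every difference $g-g'$ changes sign at most $q$ times, then $V\le q$. Indeed, suppose that $q+1$ points are shattered. Their abscissas are distinct, and we number them in increasing order. Let $G$ pick out the even-numbered points and $G'$ the odd-numbered ones. Then $G-G'$ alternates strictly in sign at the abscissas and vanishes at $\pm\infty$. So $g-g'$ has integrals of alternating signs on $q+2$ consecutive intervals, a contradiction.

In the Gaussian, gamma, beta, Rayleigh and Maxwell families, which are the ones named in [1], a nonconstant $\log(g/g')$ has at most one critical point. Thus $V\le2$. Also $\mathbf S_{\mathcal D}(m)\le(m+1)^4$ by [1], Section 3.1. The remainder in (8) is therefore at most $6\sqrt{14\log n/m}$. For an exponential family with no control on sign changes, (7) remains available.

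**Series estimates.** Suppose that $\mathcal G$ lies in the span of $q$ integrable functions. The distribution functions then lie in a space of dimension at most $q$, so $V\le q$. Since $\mathbf S_{\mathcal D}(m)\le(m+1)^{2q}$ by [1], Section 3.1, the remainder is at most $6\sqrt{(6q+2)\log n/m}$.

For smooth densities, Theorem 2.2 brings the constant down to 1.

**Corollary 3.1** *Let $\mathcal G$ be the class of all Gaussian densities on $\mathbb R$, $r=n$ and $m=\lfloor n/(100\log n)\rfloor$. Let $h_k$ be the kernel estimate with uniform kernel on $[-1,1]$ and bandwidth $k^{-1/5}$. For every compactly supported density $f$ of class $C^3$ on $\mathbb R$,*

$$\limsup_{n\to\infty}\frac{\mathbf E\int|f_{n,\check\theta}-f|}{R_n^*}\le1 .$$

### 3.2 Multivariate modified histograms

In the model of [1], Section 3.2, $g$ is normal with arbitrary mean $b$ and covariance $\Sigma$, and $\ell=\ell_1\cdots\ell_d$. The cell of $x$ is found by comparing, for each $j$, the $j$th coordinate of $\Sigma^{-1/2}(x-b)$ with $\ell_j-1$ standard normal quantiles. Each coordinate is an affine function of $x$. The argument for (9) therefore applies to each $j$ with $V\le d+1$, and gives

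$$\Pi(n)\le n^{d(2d+3)}.$$

It is shown in [1] that $\mathbf S_{\mathcal D}(m)\le(m+1)^{d(d+3)/2+2}$. Hence, for every $f$ and $1\le m\le n/100$,

$$\mathbf E\int|f_{n,\hat\theta}-f|\le3R_n^*+6d\sqrt{\frac{14\log n}m}.$$

## 4 Lower bounds

The next theorem shows that each part of (8) is needed. Part (i) adapts the constructions of [8] and [9] to candidates fitted to the data. Part (ii) uses Assouad's method [19].

**Theorem 4.1** (i) *Let $0<c<3$. There are $M$ and $\delta>0$, depending only on $c$, with the following property. For all $n\ge r\ge2$ there is a univariate model, with quantile partitions into at most $r$ cells, $\Pi(n)\le r$ and $\mathbf S_{\mathcal D}(m)\le M^2(m+1)$, in which every selection rule $\tilde\theta$ satisfies, for some $f$,*

$$\mathbf E\int|f_{n,\tilde\theta}-f|\ge cR_n^*+\delta-\frac3{\sqrt n}.$$

(ii) *Let $c>0$ and let $q$ be an even integer with $2\le q\le n$. There is a model with $\Pi(n)=1$ and $\mathbf S_{\mathcal D}(m)\le4^q(m+1)$, and another with $\Pi(n)\le2^q$ and $\mathbf S_{\mathcal D}(m)\le m+1$, in each of which every estimate $\tilde f$ satisfies, for some $f$,*

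$$\mathbf E\int|\tilde f-f|\ge cR_n^*+\frac{\sqrt q/8-c}{\sqrt n}.$$

Take $m=\lfloor n/100\rfloor$. In (i) the remainder of (8) tends to zero, so no selection rule can lower the constant 3. In (ii), with $q\ge\max(256c^2,\log n)$, the remainder of (8) and the excess in the lower bound are both of order $\sqrt{q/n}$. These statements concern the general theorem. We do not claim that the constant 3 or the factor $\sqrt{\log n}$ is optimal for each family of Section 3.

## 5 Proofs

### 5.1 Proof of Proposition 2.1

We refine the counting argument of [1]. Fix $y_1,\dots,y_m$, and let $\theta=(g,P)$ and $\theta'=(g',P')$ have $\ell$ and $\ell'$ cells. Write $Z_t=Z^i_\theta(y_t)$ and $Z'_t=Z^i_{\theta'}(y_t)$. The point $y_t$ belongs to the set indexed by $(\theta,\theta')$ if and only if $az_tg(y_t)-g'(y_t)>0$, where

$$a=\frac{\ell(n+\ell')}{\ell'(n+\ell)},\qquad z_t=\frac{1+\rho Z_t}{1+\rho\big(Z'_t+s\sqrt{Z'_t}/6\big)}>0 .$$

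The vector $(z_1,\dots,z_m)$ depends only on the partitions that $P$ and $P'$ induce on $n$ points, namely the $k$ training points and the $y_t$. It therefore takes at most $\Pi(n)^2$ values. For each value, the possible traces are traces of $\mathcal D$ on the points $(y_t,z_t)$, and there are at most $\mathbf S_{\mathcal D}(m)$ of them. For the class of [1], take $s=0$, replace $\rho$ by 1, and replace $n$ by $k$ in $a$. ■

### 5.2 Proof of Theorem 2.1

The proof rests on three lemmas. For $e\ge0$ and $\tau>0$, put

$$\psi(e,\tau)=2e-2\tau+\frac{(3\tau-e)_+^2}{4\tau},\qquad\psi(e,0)=2e .$$

This function is positively homogeneous of degree one. The first lemma measures the gain from softening.

**Lemma 5.1** *Let $u,v,y\in\mathbb R$, $\tau\ge0$ and $w=\frac12\int_{-1}^1\operatorname{sgn}(v-u-s\tau)\,\mathrm ds$. Then*

$$|v-y|\le w(v-y)+\psi(|u-y|,\tau).$$

**Proof of Lemma 5.1** Let $e=|u-y|$. If $\tau=0$, then $|v-y|-w(v-y)$ vanishes unless $v$ lies between $u$ and $y$, in which case it is at most $2e$.

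Let $\tau>0$. By symmetry we may assume $y\ge v$, so that $|v-y|-w(v-y)=(1+w)(y-v)$. Either $w=-1$ or $v-u\ge w\tau$. In both cases this quantity is at most $(1+w)(e-w\tau)$. With $z=1-w\ge0$,

$$(1+w)(e-w\tau)=2e-2\tau+z(3\tau-e)-z^2\tau\le\psi(e,\tau).\qquad ■$$

The second lemma measures the cost of holding out data.

**Lemma 5.2** *Let $Z$ and $N-Z$ be independent binomial variables with parameters $(k,p)$ and $(m,p)$, and let $\lambda=kp$. For every real $t$,*

$$\mathbf E|Z-t|-\mathbf E|N/\rho-t|\le\frac mn\,\mathbf E|Z-\lambda|\le\frac{2m}k\,\mathbf E|N/\rho-t| .$$

**Proof of Lemma 5.2** We have $\mathbf E\{N/\rho\mid Z\}=Z-(m/n)(Z-\lambda)$. Jensen's inequality and the triangle inequality give the first claim. The second follows from $\mathbf E|Z-\lambda|\le\mathbf E|N-np|\le2\mathbf E|N-\rho t|$. ■

The third lemma shows that the gain covers the cost in every cell of probability at most $1/10$, however small that probability is.

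**Lemma 5.3** *Let $k\ge99$ and $1\le\rho\le100/99$. Let $Z$ be binomial $(k,p)$ and $\lambda=kp$. Let $T$ be independent of $Z$, with $1+\rho T\ge0$ and $\mathbf E\{1+\rho T\}\le2\rho\lambda$. Put*

$$\Gamma=\frac3{100}\mathbf E|Z-\lambda|-\frac13\mathbf E\sqrt Z+\frac38\mathbf E\left\{\sqrt Z\Big(1-\frac{2|Z-T|}{\sqrt Z}\Big)_+^2\right\},$$

*where the last integrand is 0 when $Z=0$. Then $\Gamma\le\sqrt\lambda/12$. If $p\le1/10$, then $\Gamma\le0$.*

**Proof of Lemma 5.3** Both $\mathbf E|Z-\lambda|$ and $\mathbf E\sqrt Z$ are at most $\sqrt\lambda$. Hence $\Gamma\le(3/100+1/24)\sqrt\lambda\le\sqrt\lambda/12$.

Now let $0<p\le1/10$ and $\kappa=\lambda/\sqrt{1+\lambda}$. Using Hölder's inequality for the first bound, we have

$$\mathbf E\sqrt Z\ge\frac{(\mathbf EZ)^{3/2}}{(\mathbf EZ^2)^{1/2}}\ge\kappa,\qquad\mathbf E|Z-\lambda|\le\min(2\lambda,\sqrt\lambda)\le\sqrt5\,\kappa. \tag{10}$$

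The last expectation in $\Gamma$ is at most $B\,\mathbf EH(T)$, where

$$B=\max_{j\ge1}\sqrt j\,\mathbf P\{Z=j\},\qquad H(t)=\sum_{j\ge1}\Big(1-\frac{2|j-t|}{\sqrt j}\Big)_+^2 .$$

*A bound on $B$.* The ratio of the terms of index $j+1$ and $j$ in $B$ is $(k-j)p/\big((1-p)\sqrt{j(j+1)}\big)$, which is at most 1 for $j\ge\lambda$. So the maximum is attained at some $j\le\lceil\lambda\rceil$. For this $j$ we have $j/k\le1/10+1/99<1/9$. As a function of $p$, the probability $\mathbf P\{Z=j\}$ is largest at $p=j/k$, where Stirling's bounds show that it is at most $(2\pi j(1-j/k))^{-1/2}$. Thus

$$B\le(16\pi/9)^{-1/2}<0.424 .$$

*A first bound on $H$.* Clearly $H(t)=0$ for $t\le1/2$. For $t,y>0$, the set $\{x>0:|x-t|<y\sqrt x\}$ is an interval of length $y\sqrt{y^2+4t}$. Also $(1-2a)_+^2=\int_0^{1/2}4(1-2y)\mathbf 1_{[a<y]}\,\mathrm dy$ for $a\ge0$. Therefore, for $t>0$,

$$H(t)\le\int_0^{1/2}4(1-2y)\Big(1+y\sqrt{\tfrac14+4t}\Big)\mathrm dy=1+\frac{\sqrt{1+16t}}{12}. \tag{11}$$

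Since $T_+\le(1+\rho T)/\rho$, we have $\mathbf ET_+\le2\lambda$. By concavity,

$$\mathbf EH(T)\le1+\frac{\sqrt{1+32\lambda}}{12}. \tag{12}$$

*A second bound on $H$.* We claim that $H(t)\le(1+\rho t)/(1+\rho)$ for $t\ge-1/\rho$.

- For $t\le1$, we have $H(t)=(2t-1)_+^2\le t_+\le(1+\rho t)/(1+\rho)$.
- On $[1,2]$, only $j=1$ and $j=2$ contribute. Both terms are convex there and $H(1)=H(2)=1$, so $H\le1$.
- For $t\ge2$, (11) gives $H(t)\le(1+t)/2\le(1+\rho t)/(1+\rho)$.

This proves the claim, and hence

$$\mathbf EH(T)\le\frac{2\rho\lambda}{1+\rho}\le1.006\,\lambda. \tag{13}$$

*Conclusion.* If $\lambda\le1.6$, (13) gives $\mathbf EH(T)\le1.006\sqrt{2.6}\,\kappa<1.63\,\kappa$. The right side of (12) divided by $\kappa$ equals

$$\sqrt{\lambda^{-2}+\lambda^{-1}}+\tfrac1{12}\sqrt{(\lambda^{-1}+32)(\lambda^{-1}+1)}.$$

This decreases in $\lambda$ and is less than $1.62$ at $\lambda=1.6$. So $\mathbf EH(T)\le1.63\,\kappa$ for all $\lambda$. Together with (10), this yields

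$$\Gamma\le\Big(0.03\sqrt5+\tfrac38\times0.424\times1.63-\tfrac13\Big)\kappa\le\big(0.327-\tfrac13\big)\kappa<0 .\qquad ■$$

We now prove the theorem. Write $K=\log\mathbf S_{\mathcal D}(m)+2\log\Pi(n)$.

**Step 1: a pathwise inequality.** Define

$$U_i=\sup_{\theta,\theta'}\int w^i_{\theta,\theta'}\,\mathrm d(\mu^i-\mu),\qquad U'_i=\sup_{\theta,\theta'}\int w^i_{\theta,\theta'}\,\mathrm d(\mu-\mu^i).$$

Fix $\theta,\theta'\in\Theta$. Lemma 5.1, applied at each $x$ and integrated, gives

$$\int|f^i_{\hat\theta}-f|\le\int w^i_{\hat\theta,\theta'}f^i_{\hat\theta}-\int w^i_{\hat\theta,\theta'}\,\mathrm d\mu^i+U_i+\int\psi\big(|f^i_{\theta'}-f|,\tau^i_{\theta'}\big).$$

Average over $i$. By (4), the average of the left side is at least $\int|f_{n,\hat\theta}-f|$. The average of the first two terms on the right is at most $\Delta_{\hat\theta}<\Delta_\theta+1/n$. Since the functions (5) are bounded by 1, we also have $\Delta_\theta\le n^{-1}\sum_i\big(\int|f^i_\theta-f|+U_i'\big)$. Thus

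$$\int|f_{n,\hat\theta}-f|\le\frac1n\sum_{i=1}^n\left\{\int|f^i_\theta-f|+\int\psi\big(|f^i_{\theta'}-f|,\tau^i_{\theta'}\big)+U_i+U'_i\right\}+\frac1n. \tag{14}$$

**Step 2: the deviations.** Suppose that a class of $\{-1,1\}$-valued functions has at most $\mathcal N$ restrictions to any $m$ points. By symmetrization and the maximal inequality for sub-Gaussian variables ([4], Chapters 2 and 3), each of its two one-sided uniform deviations on a sample of size $m$ has expectation at most $2\sqrt{2\log\mathcal N/m}$.

Condition on the $i$th training set, and move the suprema in $U_i$ and $U'_i$ inside the integral over $s$ in (5). For each $s$, Proposition 2.1 gives $\log\mathcal N\le K$. Hence

$$\mathbf E\{U_i+U'_i\}\le4\sqrt{2K/m}. \tag{15}$$

**Step 3: gain against cost.** Fix $i$ and $\theta=(g,P)$. On $\{g=0\}$, the functions $f^i_\theta$, $f_{n,\theta}$ and $\tau^i_\theta$ vanish. Hence so does

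$$\Phi=|f^i_\theta-f|+\psi\big(|f^i_\theta-f|,\tau^i_\theta\big)-3|f_{n,\theta}-f| .$$

Let $A$ be a cell, $p=\mu(A)$ and $\lambda=kp$. Let $Z$ and $N$ be its training and full-sample counts. On $A\cap\{g>0\}$, define the nonrandom functions $t$ and $\omega$ by

$$f=\frac{\ell g}{n+\ell}(1+\rho t),\qquad\omega=\frac{\rho\,\ell g}{n+\ell}.$$

On this set,

$$|f^i_\theta-f|=\omega|Z-t|,\qquad|f_{n,\theta}-f|=\omega|N/\rho-t|,\qquad\tau^i_\theta=\omega\sqrt Z/6. \tag{16}$$

Let $Y$ have density $\ell g\mathbf 1_A$, independently of the data, and put $T=t(Y)$. Then $1+\rho T\ge0$ and, since $\ell\le n$,

$$\mathbf E\{1+\rho T\}\le(n+\ell)p\le2\rho\lambda .$$

The condition $1\le m\le n/100$ gives $k\ge99$ and $\rho\le100/99$, so Lemma 5.3 applies. By (16), the homogeneity of $\psi$ and the first inequality of Lemma 5.2,

$$\mathbf E\int_A\Phi=\frac\rho{n+\ell}\,\mathbf E\Big\{|Z-T|+\psi\big(|Z-T|,\sqrt Z/6\big)-3|N/\rho-T|\Big\}\le\frac\rho{n+\ell}\,\Gamma .$$

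Only cells with $p>1/10$ can contribute a positive amount. There are at most nine of them, so the sum of their $\sqrt\lambda$ is at most $3\sqrt k$. Since $\rho/(n+\ell)\le1/k$, summing over the cells gives

$$\mathbf E\int|f^i_\theta-f|+\mathbf E\int\psi\big(|f^i_\theta-f|,\tau^i_\theta\big)\le3R_n(\theta)+\frac1{4\sqrt k}. \tag{17}$$

**Step 4: conclusion.** Take $\theta'=\theta$ in (14), use (15) and (17), and take the infimum over $\theta$:

$$\mathbf E\int|f_{n,\hat\theta}-f|\le3R_n^*+4\sqrt{\frac{2K}m}+\frac1{4\sqrt k}+\frac1n .$$

The last two terms add up to at most $0.04/\sqrt m$. Taking $g'=g$ in $\mathcal D$ shows that $\mathbf S_{\mathcal D}(m)\ge2$, so $K\ge\log2$. Since $(6-4\sqrt2)\sqrt{\log2}>0.04$, inequality (8) follows. ■

Note that (16) and Lemma 5.2 also give, for all $r$ and all $m<n$,

$$\mathbf E\int|f^i_\theta-f|\le\Big(1+\frac{2m}{n-m}\Big)R_n(\theta). \tag{18}$$

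Remark 2.1 follows from (14), (15), (18) and $\psi(e,0)=2e$.

### 5.3 Proof of Theorem 2.2

Adjoin an index $*$ with $f^i_*=h^i$ and $\tau^i_*=0$, and let $\theta'$ range over $\Theta\cup\{*\}$. Then (14) holds for $\check\theta$.

We must count the traces of the new sets $\{f^i_\theta>h^i\}$ on points $y_1,\dots,y_m$. Membership of $y_t$ reads $az_tg(y_t)>h^i(y_t)$, where $a>0$ and the positive vector $(z_t)$ takes at most $\Pi(n)$ values. The set $\{t:g(y_t)>0\}$ is a trace of $\mathcal D$ on the points $(y_t,1)$, obtained with $g'=g$ and $a=2$. So it takes at most $\mathbf S_{\mathcal D}(m)$ values.

Fix this set and the vector $(z_t)$, and choose one $g_0\in\mathcal G$ that realizes the set. Membership is already decided when $g(y_t)=0$ or $h^i(y_t)=0$. At the other points it reads

$$a\,\frac{z_tg_0(y_t)}{h^i(y_t)}\,g(y_t)-g_0(y_t)>0,$$

which leaves at most $\mathbf S_{\mathcal D}(m)$ possibilities. The total number of traces in Step 2 is thus at most

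$$\Pi(n)^2\mathbf S_{\mathcal D}(m)+\Pi(n)\mathbf S_{\mathcal D}(m)^2\le\Pi(n)^2\mathbf S_{\mathcal D}(m)^3 .$$

The choice $\theta'=\theta$ in (14), with (17), gives the first term of the minimum. The choice $\theta'=*$, with (18), gives the second. We conclude as in Step 4. ■

### 5.4 Proof of Corollary 3.1

The usual bias and variance bounds give $\mathbf E\int|h_k-f|=\mathrm O(n^{-2/5})$. By Section 3.1, the remainder in Theorem 2.2 is $\mathrm O(n^{-1/2}\log n)$. It is therefore enough to show that $\liminf n^{1/3}R_n^*>0$. Below, $c_1,c_2,\dots$ are positive constants depending only on $f$.

On a component of $\{f>0\}$, the function $\log f$ tends to $-\infty$ at the finite endpoints, so it is not a polynomial. Hence there is a compact interval $I$, of length $5\delta$ and with $\mu(I)\le1/2$, on which $f>0$ and $|(\log f)'''|\ge c_1$.

Fix $\theta=(g,P)$ and let $\chi=(\log(f/g))'$. Since $g$ is Gaussian, $|\chi''|\ge c_1$ on $I$. Cut $I$ into five equal parts and put $c_2=c_1\delta^2/4$. Suppose that the first, third and fifth parts each contain a point where $|\chi|<c_2$. The second divided difference of $\chi$ at these points then has modulus less than $c_1/2$, which is impossible. So $|\chi|\ge c_2$ on some interval $I'\subset I$ of length $\delta$.

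Let $A$ be a cell and let $t$ be the length of $A\cap I'$. On $A\cap I'$, the function $\log(f_{n,\theta}/f)$ is monotone with slope at least $c_2$ in modulus. Its modulus is thus at least $c_2t/4$ on a set of length at least $t/2$. It follows that

$$\int_A|f_{n,\theta}-f|\ge c_3t^2 .$$

Suppose now that $A\subset I'$ and $t\le n^{-1/3}$. Then $p=\mu(A)$ lies between $c_4t$ and $c_5t$. The expected error on $A$ is at least $\mathbf E|(N+1)/(n+\ell)-p|$, with $N$ binomial $(n,p)$. If $np\le1/4$, this is at least $1/(2n)-p\ge p$. Otherwise it is at least $\mathbf E|N-np|/(4n)\ge c_6\sqrt{p/n}$. The last step uses Hölder's inequality and $\mathbf E(N-np)^4\le3\sigma^4+\sigma^2$, where $\sigma^2=np(1-p)\ge1/8$.

Thus every cell has expected error at least $c_7tn^{-1/3}$, except possibly two cells at the ends of $I'$ with $t\le n^{-1/3}$. Summing gives $R_n(\theta)\ge c_7n^{-1/3}(\delta-2n^{-1/3})$, uniformly in $\theta$. ■

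### 5.5 Proof of Theorem 4.1

We start with a bound for two cells. Let $\theta=(g,\{A_1,A_2\})$, $p=\mu(A_1)$ and $\bar f=2g\sum_j\mu(A_j)\mathbf 1_{A_j}$. With $N$ binomial $(n,p)$,

$$\mathbf E\int|f_{n,\theta}-\bar f|=2\,\mathbf E\Big|\frac{N+1}{n+2}-p\Big|\le\frac{\sqrt{n+4}}{n+2}\le\frac1{\sqrt n}. \tag{19}$$

All densities below are supported on $[0,1]$.

**Part (i).** Choose an integer $M$ with $\eta=M^{-1/2}<(3-c)/7$, and cut $[0,1]$ into equal intervals $I_1,\dots,I_M$. Let $s$ have period $1/(M\,r!)$, with value $1$ on the first half of each period and $-1$ on the second half. Take the references

$$g_j=1+\eta s\mathbf 1_{I_j},\qquad j=1,\dots,M.$$

For every $\ell\le r$, their quantile partition is the regular one, so $\Pi(n)\le r$. For fixed $(g,g')$ the sets of $\mathcal D$ are nested, so $\mathbf S_{\mathcal D}(m)\le M^2(m+1)$. Every candidate has the form $bg_j$, with $b\ge0$ constant on each period.

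Cut each half-period into $n^2$ equal intervals. Pair each interval in a first half with its translate in the second half. This produces $J\ge n^2M$ pairs. Let $\xi$ be a function that is constant on each pair, with independent Bernoulli $(\eta)$ values. Let $i$ be uniform on $\{1,\dots,M\}$ and independent of $\xi$. Draw the sample from

$$f=1+(\eta-\xi)s\mathbf 1_{I_i}.$$

This density gives mass $1/J$ to every pair. Expectations below also average over $(i,\xi)$. By (19) with $g=g_i$, the mean of $R_n^*$ is at most

$$\mathbf E\int_{I_i}\xi+\frac1{\sqrt n}=\frac\eta M+\frac1{\sqrt n}.$$

Given $i$, the joint density of the sample equals 1 wherever the observations lie in distinct pairs. Two observations share a pair with probability at most $n^2/J\le1/M$. Hence the index $\tilde\jmath$ of the selected reference satisfies $\mathbf P\{\tilde\jmath=i\}\le2/M$.

Suppose that $\tilde\jmath\ne i$. Average the error over the two intervals of a pair, using $\frac12(|a+y|+|a-y|)=\max(|a|,|y|)$. On $I_i$ this average is at least $|\eta-\xi|$. On $I_{\tilde\jmath}$ it is $\max(|b-1|,b\eta)\ge\eta(1-\eta)$. So the error is at least

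$$W=\int_{I_i}|\eta-\xi|+\frac{\eta(1-\eta)}M .$$

Now $W\le2/M$ and $\mathbf EW=3\eta(1-\eta)/M$. The mean error is therefore at least $\mathbf EW-4/M^2=(3-7\eta)\eta/M$. Some value of $(i,\xi)$ then satisfies the claim, with $\delta=(3-c-7\eta)\eta/M$.

**Part (ii).** Cut $[0,1]$ into $q$ equal intervals. For $\sigma\in\{-1,1\}^q$, let $s_\sigma$ equal $\sigma_j$ on the left half of the $j$th interval and $-\sigma_j$ on its right half. Put $f_\sigma=1+\eta s_\sigma$, with $\eta=\frac12\sqrt{q/n}$.

In the first model, the references are the $f_\sigma$, and the only partition cuts the line at $1/2$. In the second, the only reference is uniform, and the partitions consist of $\{s_\sigma=1\}$ and its complement. The bounds on $\Pi(n)$ are immediate, and those on $\mathbf S_{\mathcal D}(m)$ follow as in part (i). In both models, (19) gives $R_n^*\le n^{-1/2}$ for every $f=f_\sigma$.

Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Then $\int\sqrt{f_\sigma f_{\sigma'}}\ge1-\eta^2/q=1-1/(4n)$. By the Cauchy-Schwarz inequality,

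$$\int\min\big(f_\sigma^{\otimes n},f_{\sigma'}^{\otimes n}\big)\ge\frac12\Big(1-\frac1{4n}\Big)^{2n}\ge\frac14 .$$

On the $j$th interval, the errors of $\tilde f$ with respect to $f_\sigma$ and $f_{\sigma'}$ add up to at least $2\eta/q$. Summing over $j$ and averaging over $\sigma$, the risk is at least $\eta/4=\frac18\sqrt{q/n}$. The claim follows. ■
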